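# The Sign Patterns for Which Ljung's Projection Algorithm Can Be Decentralized

Claude

*Autonomous unpublished manuscript*

Models of learning often keep their estimates bounded by means of Ljung's (1977) projection algorithm, in which an estimate that leaves a set $D$ is replaced by a point of a smaller set $C$. Moreno and Walker (1995) prove, for stable linear algorithms, that this procedure converges almost surely under a Lyapunov-type hypothesis which they call Condition L. The replacement acts on the whole vector of estimates, so one participant's outlier makes everyone start again. In the decentralized version, used by Marcet and Sargent (1989), only the participant concerned does so. Moreno and Walker (1994; 1995, Remark 1) point out that the known proofs do not cover this version, and they expect that Condition L would have to be changed.

We determine when no change is needed. Each participant holds one scalar estimate and confines it to an interval. The algorithm may be nonlinear, and $D$ is assumed to lie in the equilibrium's domain of attraction. We classify algorithms by who influences whom, and with what sign. Condition L guarantees convergence for all algorithms with a given sign pattern *if and only if every group of mutually dependent participants is a chain of at most three, in which neighbors influence one another with the same sign*. The convergence theorem therefore extends to a duopoly whose reaction functions slope the same way, and to three such firms along a line. It does not extend to four firms along a line, or to three that all interact.

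For every other pattern we construct a globally stable example that satisfies Condition L and, under noise with full support, fails to converge with positive probability. The examples are linear unless every group is a tree with sign-symmetric links. The linear examples can have arbitrarily weak interactions, and can satisfy Condition L with $C$ enlarged by any prescribed factor. For linear algorithms with two participants and negative diagonal coefficients, we decide the question for each individual matrix.

Other work has avoided the difficulty by changing the algorithm. Evans and Honkapohja (1998) dispense with projection, and the truncation scheme of Lei and Chen (2014) relies on communication. For linear systems whose coordinates are simply held at their bounds, Hu and Lin (2001) characterize global stability in the plane, but their rule involves no jump into the interior. We know of no earlier result that identifies when Condition L suffices for decentralized projection. Classification by sign pattern follows the qualitative economics of Quirk and Ruppert (1965). Sign-symmetric chains are familiar from Smillie (1984), whose convergence theorem for differential equations holds for chains of every length. The break between three and four is caused by the replacements.

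## 1. The Algorithm and the Theorems

There are $n$ participants. Participant $i$ has an interval $D_i=[a_i,b_i]$ and a target interval $C_i=[c_i^-,c_i^+]\subset(a_i,b_i)$, which may be a single point. Let $D=\prod D_i$ and $C=\prod C_i$. The Decentralized Projection Algorithm is

$$\tilde x(t)=x(t-1)+\frac1t\,[f(x(t-1))+\omega(t)],\tag{1}$$

$$x_i(t)=\begin{cases}\tilde x_i(t)&\text{if }\tilde x_i(t)\in D_i,\\ p_i(t)&\text{otherwise.}\end{cases}\tag{2}$$

The targets $p_i(t)\in C_i$ are arbitrary and may depend on the history. The centralized algorithm would instead replace all of $\tilde x(t)$ by $p(t)$ whenever $\tilde x(t)\notin D$.

The following assumptions are maintained throughout.

- The function $f:\mathbb R^n\to\mathbb R^n$ is locally Lipschitz.
- The origin is an asymptotically stable stationary point of the associated differential equation (ADE) $\dot x=f(x)$, and its domain of attraction contains $D$.
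- The vectors $\omega(t)$ are independent, with mean zero and uniformly bounded fourth moments. These are Moreno and Walker's assumptions S1–S3.

We say that the noise has *full support* if each $\omega(t)$ gives positive probability to every nonempty open set.

**Condition L:** There are a twice continuously differentiable $U:\mathbb R^n\to\mathbb R_+$ and numbers $0\le c_1<c_2$ such that $U'f<0$ on $D^\circ\setminus C$, $U\le c_1$ on $C$, and $U\ge c_2$ outside $D$.

A *sign pattern* gives each ordered pair $(j,i)$, $j\ne i$, one of the labels $0,+,-,*$. The function $f$ *conforms* to the pattern if $f_i$ is, respectively, constant, nondecreasing, nonincreasing, or unrestricted as a function of $x_j$. The dependence of $f_i$ on $x_i$ is not restricted. A pair with a nonzero label is a *link* from $j$ to $i$. The strongly connected components of the resulting directed graph are the *groups*.

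**Condition T:** Each group has at most three members. They can be listed so that links within the group join only consecutive members, and so that the two links between any two consecutive members are both labeled $+$ or both labeled $-$.

Condition T does not restrict the number of groups or the labels on links between groups.

**Convergence Theorem:** Suppose that $f$ conforms to a pattern satisfying Condition T, and that Condition L holds. Then, for every $x(0)$ and every choice of targets, almost surely there are only finitely many replacements and $x(t)\to0$.

For the converse, we call $(f,D,C,p)$ a *counterexample* if

1. $f$ is infinitely differentiable and the origin is globally asymptotically stable for the ADE;
2. Condition L holds; and
3. with the constant target $p(t)=p\in C$, for every noise with full support and every $x(0)$, there is positive probability that $x(t)$ does not converge to $0$.

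**Nonconvergence Theorem:**

(a) Every pattern that violates Condition T has a conforming counterexample.

(b) Suppose that the pattern has a directed cycle through three or more participants, or a cycle through two whose labels are neither both $+$ nor both $-$. Let $g_0>0$ and $\lambda\ge1$. Then there is a conforming counterexample with $f(x)=Ax$, in which $A_{ii}<0$ and $\sum_{j\ne i}|A_{ij}|\le g_0|A_{ii}|$ for all $i$, and in which Condition L also holds with $\lambda C$ in place of $C$.

In Moreno and Walker's duopoly, each firm forecasts its rival's output. If the forecasts are sample means and the reaction functions are $\beta_1$ and $\beta_2$, then $f(x)=(\beta_2(x_2)-x_1,\ \beta_1(x_1)-x_2)$. In the linear case, the sign restriction is necessary matrix by matrix.

**Duopoly Theorem:** Let $n=2$ and $f(x)=Ax$, where $A$ is stable and has negative diagonal entries. If $A_{12}A_{21}\ge0$, Condition L implies almost sure convergence to $0$. If $A_{12}A_{21}<0$, there are $D$, $C$ and $p$ for which $(f,D,C,p)$ is a counterexample.

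Section 2 reduces the three theorems to deterministic statements. These are proved in sections 3 and 4.

## 2. Reduction to a Deterministic Problem

We use the maximum norm, and we let $F>0$ be a bound for $|f|$ on $D$. The word "solution" always refers to the ADE. We first express Condition L in terms of solutions. The invariance assertion in (a) is noted by Moreno and Walker.

**Lemma 1:** (a) Condition L implies that $0\in C$ and that solutions starting in $C$ remain in $D^\circ$. (b) The converse holds if $f$ is infinitely differentiable and the origin is globally asymptotically stable.

*Proof.* (a) By continuity, $U\ge c_2$ on the boundary of $D$. Along a solution from $C$, the function $U$ decreases during every excursion into $D^\circ\setminus C$. Hence $U\le c_1$ along the solution, which therefore never reaches the boundary. Its limit satisfies $U(0)\le c_1$, so $0\in D^\circ$. Since $U'(0)f(0)=0$, we have $0\in C$.

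(b) Write $\phi_\tau$ for the flow. Solutions from $C$ converge to $0$ uniformly, so the union $K$ of their trajectories is a compact subset of $D^\circ$. Choose a smooth $\psi\ge0$ that vanishes near $K$ and equals one outside a compact subset of $D^\circ$. Let

$$U_0(x)=\int_0^\infty\psi(\phi_\tau x)\,d\tau .$$

Locally in $x$ the integral extends over a bounded interval, so $U_0$ is smooth. It satisfies $U_0'f=-\psi$ and vanishes on $C$. Because speeds in $D$ are at most $F$, it is bounded away from zero outside $D$.

By Kurzweil's (1956) converse theorem, global asymptotic stability provides a smooth $W\ge0$ with $W'f<0$ away from the origin. Take $U=U_0+\varepsilon W$ with $\varepsilon>0$ small. ■

We next describe the continuous-time counterpart of (1) and (2). A *$\delta$-path* on an interval $I$ is a right-continuous function $x:I\to D$ with left limits, together with locally finite sets $R_i\subset I^\circ$ of *replacement times*, such that:

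(P1) If $\tau\in R_i$, then $x_i(\tau)\in C_i$, and $x_i(\tau-)$ is within $\delta$ of $a_i$ or $b_i$.

(P2) If $0\le\tau-\sigma\le1$ and $(\sigma,\tau]$ does not meet $R_i$, then

$$\Big|x_i(\tau)-x_i(\sigma)-\int_\sigma^\tau f_i(x(\rho))\,d\rho\Big|\le\delta .$$

It *has target $p$* if $x_i(\tau)=p_i$ at every $\tau\in R_i$. A $0$-path is simply called a *path*, and it is *complete* if $I=\mathbb R$.

A path solves the ADE between replacement times. At a time in $R_i$, participant $i$ *jumps up* from $a_i$ or *jumps down* from $b_i$. Several participants may jump at once. Since the path was in $D$ just before the jump,

$$f_i(x(\tau-))\le0\ \text{ if $i$ jumps up at }\tau,\qquad f_i(x(\tau-))\ge0\ \text{ if $i$ jumps down at }\tau.\tag{3}$$

The next lemma adapts the compactness method of Kushner and Clark (1978) to paths with jumps.

**Lemma 2:** Let $x^k$ be $\delta_k$-paths with $\delta_k\to0$. Suppose either that their domains increase to $\mathbb R$, or that they are defined on $[0,\infty)$ and start in a fixed compact subset of $D^\circ$. Then there are a path $x$, on $\mathbb R$ or $[0,\infty)$ respectively, and a subsequence that converges to $x$ at all times other than the replacement times of $x$. If every $x^k$ has target $p$, so does $x$.

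*Proof.* Each $C_i$ is at a positive distance from $a_i$ and $b_i$. By (P1) and (P2), successive replacement times of participant $i$ are therefore separated by a positive constant when $k$ is large. In the second case they are also bounded away from zero. Pass to a subsequence along which the replacement times and replacement values converge locally, and let $R_i$ be the set of limiting times.

Between its replacement times, $x_i^k$ satisfies $|x_i^k(\tau)-x_i^k(\sigma)|\le F|\tau-\sigma|+\delta_k$ for $|\tau-\sigma|\le1$. By the Arzelà–Ascoli argument, a further subsequence converges locally uniformly off $R_i$, to a function $x_i$ that is Lipschitz between points of $R_i$. The same inequality shows that, at a point of $R_i$, the left limit of $x_i$ is an endpoint of $D_i$ and the right limit is the limiting replacement value. Define $x_i$ there by right continuity. Dominated convergence gives (P2) with $\delta=0$. ■

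Fix $p\in C$. A compact set $E\subset D^\circ\setminus\{0\}$ with nonempty interior is a *trap* if there are $0<T_0\le T_1$ such that every path with target $p$ that starts in $E$ lies in $E^\circ$ at some time in $[T_0,T_1]$.

**Lemma 3:** Suppose that $0\in C$.

(a) If the only complete path is identically zero, the conclusion of the Convergence Theorem holds.

(b) If there is a trap, requirement 3 in the definition of a counterexample holds.

*Proof.* Let $\tau_t=\sum_{s\le t}1/s$, and put $X(\tau)=x(t)$ on $[\tau_t,\tau_{t+1})$. Define

$$e_t=\sup_{r>t}\Big|\sum_{s=t+1}^r\frac{\omega(s)}s\Big| .$$

Summing (1) shows that, for $t\ge1$, $X$ is a $(2F/t+2e_t)$-path on $[\tau_t,\infty)$. The series $\sum\omega(s)/s$ has independent centered terms with summable variances. It therefore converges, and $e_t\to0$, almost surely.

(a) Suppose that $e_t\to0$ but $|x(t_k)|\ge\varepsilon$ along a subsequence. Apply Lemma 2 to $X(\tau_{t_k}+\cdot)$ on $[-\tau_{t_k}/2,\infty)$. The limit is identically zero, so it has no replacement times. Convergence at time $0$ gives a contradiction. Thus $x(t)\to0$. Since $\tilde x(t)-x(t-1)\to0$ and $0\in D^\circ$, replacements eventually cease.

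(b) There is a $\delta>0$ such that every $\delta$-path with target $p$ that starts in $E$ is again in $E$ at some time in $[T_0,T_1+1]$. Otherwise Lemma 2 would give a path from $E$ that is outside $E^\circ$ at all non-replacement times in this interval. By right continuity it would be outside $E^\circ$ throughout $[T_0,T_1]$, which is impossible. By repetition, such $\delta$-paths visit $E$ at arbitrarily late times.

The rest is the usual lock-in argument (compare Benaïm, 1999). Choose $t$ so large that the event $2F/t+2e_t\le\delta$ has positive probability. Full support gives positive probability to $\tilde x(t)\in E^\circ$. The two events are independent, and on their intersection the estimates visit $E$ infinitely often. ■

## 3. Proof of the Convergence Theorem

We first treat a single chain $x=(u,v,w)$, and we call $u$ and $w$ its *ends*. In Lemmas 4–6 we assume the following.

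- Each $f_i$ is nondecreasing in the other coordinates, $f_u$ does not depend on $w$, and $f_w$ does not depend on $u$.
- We have $f(0)=0$, and solutions from $D$ converge to $0$.
- We have $0\in C$, and solutions from $C$ remain in $D^\circ$.

These assumptions are preserved by the reflection $x\mapsto-x$. Every statement below therefore has a *mirror image*, in which up and down are interchanged.

We use two standard facts about locally Lipschitz systems in which each $f_i$ is nondecreasing in the other coordinates (Smith, 1995, chapter 3). Solutions preserve the coordinatewise order, and a solution that starts at a point where $f\ge0$ is nondecreasing.

Let $x$ be a complete path. The idea is to show that, after a possible reflection, every downward jump leaves the *whole* vector above the corner $c^-$ of $C$. For the lower bounds, such a jump is as good as a centralized replacement.

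**Lemma 4:**

(a) There is no nonzero $y\in D$ with $y\ge0$ and with $f_i(y)\ge0$ whenever $y_i>0$.

(b) If anyone jumps up at $\tau$, then $v(\tau)\le c_v^+$.

(c) If $\sigma<\tau$, $x(\sigma)\le c^+$, and no one jumps up in $(\sigma,\tau)$, then no one jumps down at $\tau$.

(d) If an end $i$ has $x_i(\tau)<c_i^-$, there is a $\sigma<\tau$ such that $v(\sigma)<0$ and $x_i<c_i^-$ on $[\sigma,\tau]$.

*Proof.* (a) If $y_i=0$, then $f_i(y)\ge f_i(0)=0$. Thus $f(y)\ge0$, and the solution from $y$ is nondecreasing. It cannot converge to $0$.

Let $e_i$ denote the $i$th unit vector. For an end $i$, the mirror image of (a) gives

$$f_i(x)\ge f_i(x_ie_i)>0\qquad\text{whenever }x\in D,\ x_i<0,\ v\ge0.\tag{4}$$

(b) If $v$ jumps at $\tau$, it lands in $C_v$. Otherwise an end jumps up, and (3) and (4) give $v(\tau)=v(\tau-)<0$.

(c) Downward jumps only lower the path, so $x(\tau-)\le\phi_{\tau-\sigma}(c^+)$. Every coordinate of the right side is less than the corresponding $b_i$.

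(d) Jumps land in $C_i$, so $x_i$ is continuous wherever it is below $c_i^-$. Let $(\rho,\tau]$ be the largest interval of this form on which $x_i<c_i^-$. Suppose that $v\ge0$ on $(\rho,\tau)$. By (4), $x_i$ is increasing there, so $x_i\le x_i(\tau)<c_i^-$. This forces $\rho=-\infty$. But (4) also bounds $\dot x_i$ away from zero while $x_i\in[a_i,x_i(\tau)]$, which contradicts boundedness. ■

**Lemma 5:** Let $J=(-\infty,\tau)$, where $\tau\le\infty$, and let $\bar x_i=\max\{0,\sup_Jx_i\}$. If $\bar x_i>0$ and $f_i(\bar x)<0$, then $i$ jumps up at some time in $J$, and $\bar x_i\le c_i^+$. If $\bar x\ne0$, at least one participant satisfies this hypothesis.

*Proof.* By continuity and monotonicity, there is an $\varepsilon>0$ such that $f_i(x)\le-\varepsilon$ at all times in $J$ at which $x_i>\bar x_i-\varepsilon$. Follow $x_i$ backward from any such time $\sigma$. It rises at rate at least $\varepsilon$ until an upward jump of $i$ is met, and boundedness ensures that one is met. That jump lands at a value of at least $x_i(\sigma)$, so $x_i(\sigma)\le c_i^+$. Taking the supremum gives $\bar x_i\le c_i^+$. The last assertion is Lemma 4(a). ■

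**Lemma 6:** Every complete path is identically zero.

*Proof.* A participant who jumps up has a negative estimate just beforehand. By the mirror image of Lemma 5,

$$\text{every upward jump is strictly preceded by a downward jump.}\tag{5}$$

The mirror image of (5) holds as well.

Suppose that $x$ is not identically zero. Lemma 5 or its mirror image provides a jump, so there are jumps of both kinds. Apply Lemma 5 and its mirror image with $J=\mathbb R$. Some participant $i$ jumps up and never exceeds $c_i^+$. Some participant $j$ jumps down and never falls below $c_j^-$. They are distinct, since $\sup x_j=b_j>c_j^+$. Hence one of them is an end.

After reflecting and relabeling, we may assume that $u\le c_u^+$ at all times and that $u$ jumps up at some time. By (3) and monotonicity,

$$f_u(a_u,a_v,0)\le0.\tag{6}$$

By Lemma 4(b),

$$\text{if anyone jumps up at }\rho\text{ and }w(\rho)\le c_w^+,\text{ then }x(\rho)\le c^+.\tag{7}$$

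Let $\tau$ be any time at which someone jumps down. We show that $x(\tau)\ge c^-$. For the coordinate $v$, this is the mirror image of Lemma 4(b).

*(a) Proof that $w(\tau)\ge c_w^-$.* Otherwise Lemma 4(d) gives a $\sigma<\tau$ with $v(\sigma)<0$ and with $w<0$ on $[\sigma,\tau]$. Then $x(\sigma)\le c^+$. By (7), every upward jump in $(\sigma,\tau)$ also leaves $x\le c^+$. Apply Lemma 4(c) from the last such jump, or from $\sigma$ if there is none. It excludes the downward jump at $\tau$.

*(b) Proof that $u(\tau)\ge c_u^-$.* Otherwise there is a $\sigma<\tau$ with $v(\sigma)<0$ and with $u<c_u^-\le0$ on $[\sigma,\tau]$. In particular, $u$ does not jump in this interval.

Suppose that someone jumps up in $(\sigma,\tau)$, and let $\rho$ be the last such time. If $w$ jumps at $\rho$, then $w(\rho)\le c_w^+$. If not, then $v$ jumps up, and we claim that $w(\rho)<0$. For if $w(\rho)\ge0$, then (3) and monotonicity give $f_v(a_u,a_v,0)\le0$. Together with (6), this contradicts the mirror image of Lemma 4(a). In both cases (7) gives $x(\rho)\le c^+$, and Lemma 4(c) excludes the jump at $\tau$.

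Hence no one jumps up in $(\sigma,\tau)$. By Lemma 4(c), we cannot have $x(\sigma)\le c^+$, so $w(\sigma)>c_w^+$. Thus $\bar w=\sup_{\mathbb R}w>c_w^+$, and Lemma 5 gives $f_w(\bar x)\ge0$. Two possibilities remain.

- *The middle participant $v$ jumps down at $\tau$.* At the point $(0,b_v,\bar w)$ we then have $f_v\ge0$ by (3), and $f_w\ge f_w(\bar x)\ge0$. This contradicts Lemma 4(a).
- *The end $w$ jumps down at $\tau$.* Put $v^*=v(\tau-)$. Then $f_w(0,v^*,b_w)\ge0$ by (3), and $v^*>0$ by the mirror image of (4). The coordinate $v$ travels from $v(\sigma)<0$ to $v^*$ without jumping up. At the first $\rho\in(\sigma,\tau]$ with $v(\rho-)=v^*$, we therefore have $f_v(x(\rho-))\ge0$. Hence $f_v(0,v^*,b_w)\ge0$, which again contradicts Lemma 4(a).

Thus every downward jump leaves $x\ge c^-$. Now take any upward jump. By (5), there is a last downward jump strictly before it. The mirror image of Lemma 4(c), applied from that time, excludes the upward jump. ■

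### Completion of the Theorem's Proof

Order the groups so that each depends only on itself and on earlier groups. Let $x$ be a complete path of the full system, and suppose that the groups before $G$ are identically zero along it. Then $x_G$ is a complete path of the subsystem obtained by setting their coordinates to zero.

Solutions of the full ADE keep those coordinates at zero if they start there. By the maintained assumptions and Lemma 1(a), solutions of the subsystem from $D_G$ therefore converge to $0$, and those from $C_G$ remain in $D_G^\circ$. By Condition T, reversing the signs of suitable coordinates makes all links within $G$ positive. If $G$ has fewer than three members, append dummy coordinates, identically zero, with $f_i=-x_i$, $D_i=[-1,1]$ and $C_i=\{0\}$.

Lemma 6 now gives $x_G\equiv0$. By induction $x\equiv0$, and Lemma 3(a) completes the proof. ■

**Remark 1:** The only property of the noise that was used is the convergence of $\sum\omega(t)/t$. The theorem thus holds along every realization with this property, including $\omega\equiv0$.

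## 4. Proof of the Nonconvergence and Duopoly Theorems

By Lemmas 1(b) and 3(b), a smooth example with $0\in C$ is a counterexample once we have checked three things: the origin is globally asymptotically stable, solutions from $C$ remain in $D^\circ$, and there is a trap. Lemma 8 does this for cycles, and Lemma 9 for the two trees with four members.

The cycles exploit a reversal of sign. A participant who is pushed gently upward, and whose target is negative, is replaced so often that his estimate is negative on average. The calculation is the familiar one for the firing rate of a leaky integrate-and-fire neuron. We will use the second mean value theorem in the following form: for bounded measurable $h$ and $\nu>0$,

$$\int_\sigma^\tau e^{-\nu(\tau-\rho)}h(\rho)\,d\rho=\int_{\sigma'}^\tau h(\rho)\,d\rho\quad\text{for some }\sigma'\in[\sigma,\tau].\tag{8}$$

**Lemma 7:** Let $0<\eta<1/3$, $M=\log(3/\eta)$ and $0<g\le1/(3M)$. On some interval, let $y$ take values in $[-2,\eta]$ and satisfy $\dot y=\nu(q-y)$, apart from isolated jumps from $\eta$ to $-1$. Suppose that $|q|\le2g$ and that $\nu\int_\sigma^\tau(q-3\eta)\ge-\eta$ for all $\sigma\le\tau$. Then every subinterval $(\sigma,\sigma+M/\nu]$ contains a jump, and

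$$\int_\sigma^\tau(y+g)\le\frac4\nu\qquad\text{for all }\sigma\le\tau.$$

*Proof.* If there were no jump in $(\sigma,\sigma+M/\nu]$, variation of constants and (8) would give

$$y(\sigma+M/\nu)\ge3\eta-(2+3\eta)e^{-M}-\eta>\eta,$$

which is impossible. Hence the number $m$ of jumps in $(\sigma,\tau]$ is at least $\nu(\tau-\sigma)/M-1$. Integrating the equation gives

$$\nu\int_\sigma^\tau y=\nu\int_\sigma^\tau q-(1+\eta)m+y(\sigma)-y(\tau)\le\nu\Big(2g-\frac1M\Big)(\tau-\sigma)+4 .$$

Finally, $2g-1/M\le-g$. ■

**Lemma 8:** Part (b) of the Nonconvergence Theorem holds for a cycle of length at least two with exactly one negative link and all others positive. It also holds for a cycle of length at least three with all links positive.

*Proof.* For $\ell\ge1$, take participants $y,z_1,\dots,z_\ell$ with

$$\dot z_1=gy-z_1,\qquad\dot z_j=gz_{j-1}-z_j\quad(2\le j\le\ell).$$

Close the cycle in one of two ways, the second of which has an additional participant $u$:

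$$\dot y=N(-gz_\ell-y);\tag{9}$$

$$\dot u=N^2(gz_\ell-u),\qquad\dot y=N(gu-y).\tag{10}$$

These give cycles of the two required kinds, of lengths $\ell+1$ and $\ell+2$. References to $u$ are to be ignored in case (9). Put

$$\theta_j=g(g/2)^j,\qquad\eta=g\theta_\ell/6,\qquad M=\log(3/\eta).$$

Since $M$ is of order $\log(1/g)$, we can choose a positive $g\le\min\{g_0,1/2\}$ with $g\le1/(3M)$. Then choose $N\ge\max\{4\lambda/\eta,\,4M\}$. The remaining data are as follows, with $E=\prod E_i$.

| Participant | $D_i$ | $C_i$ | $p_i$ | $E_i$ |
|---|---|---|---|---|
| $u$ | $[-\eta,3\lambda]$ | $[0,1]$ | $1$ | $[0,2]$ |
| $y$ | $[-3\lambda,\eta]$ | $[-1,0]$ | $-1$ | $[-2,0]$ |
| $z_j$ | $[-3\lambda,3\lambda]$ | $\{0\}$ | $0$ | $[-2,-\theta_j]$ |

The matrix has a strictly dominant negative diagonal, so it is stable.

*(a) Condition L.* Each equation has the form $\dot x_j=\nu_j(\pm gx_{j-1}-x_j)$, with indices taken around the cycle. Consider the solution from $e_i$, where $i$ is $u$ or $y$, and let $I_j=\int_0^\infty|x_j|$. Then $I_j\le gI_{j-1}$ for $j\ne i$, and $I_i\le1/\nu_i+gI_{i-1}$. Hence $I_i\le2/\nu_i$.

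The successor of $i$ has rate $\nu_i/N$, so its absolute value is at most $(\nu_i/N)gI_i\le1/N$. This bound passes around the cycle to the other coordinates, and finally to $|x_i(\tau)-e^{-\nu_i\tau}|$. By linearity, solutions from $\lambda C$ stay within $2\lambda/N\le\eta/2$ of $\lambda C$, and therefore in $D^\circ$. Lemma 1(b) gives Condition L for both $C$ and $\lambda C$.

*(b) The trap.* The vector field points strictly inward on the boundary of the cube $|x|\le2$, and the targets lie inside the cube. A path from $E$ therefore has $|x(\tau)|<2$ for $\tau>0$. Its only jumps are those of $y$ from $\eta$ and those of $u$ from $-\eta$.

Consider the largest initial interval on which $z_\ell\le-\theta_\ell/2$. On this interval $-gz_\ell\ge3\eta$. In case (9), Lemma 7 applies directly to $y$. In case (10), it applies to $-u$ and gives $\int_\sigma^\tau(u-g)\ge-4/N^2$. Since $g^2\ge3\eta$, it follows that

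$$N\int_\sigma^\tau(gu-3\eta)\ge-4g/N\ge-\eta,$$

so that the lemma applies to $y$ as well. In both cases $\int_\sigma^\tau(y+g)\le4/N$.

Using (8) and $g^2=2\theta_1$, we obtain the case $j=1$ of

$$z_j(\tau)\le-\theta_j(2-e^{-\tau})+4/N.\tag{11}$$

The other cases follow by induction, since (11) for $j-1$ implies $gz_{j-1}\le-2\theta_j+4/N$.

Because $4/N\le\eta<\theta_\ell/2$, inequality (11) keeps $z_\ell$ strictly below $-\theta_\ell/2$. The initial interval is therefore all of $[0,\infty)$. Moreover, $z_j(\tau)<-\theta_j$ for all $j$ and all $\tau\ge1$.

By Lemma 7, $y$ jumps to $-1$ at some time in $[1,2]$. In case (9) the path is then in $E^\circ$. In case (10), $u$ jumps to $1$ within a further time $M/N^2\le1/(4N)$. Since $|\dot y|\le3N$, the coordinate $y$ is still negative at that moment, and the path is in $E^\circ$. ■

The remaining examples contain two participants who take turns pushing each other out of bounds. Two others record that this has recently happened, and the exchange can continue only while both records are present.

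**Lemma 9:** There are counterexamples conforming to the chain of four and to the star with three ends, when all links run in both directions and are positive.

*Proof.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1/40]$ and to $1$ on $[1/20,\infty)$. For the chain with members in the order $s,u,y,r$, take

$$\begin{aligned}\dot s&=-s-30\chi(-u),&\dot u&=-u-\chi(-s)\chi(-y),\\ \dot r&=-r+30\chi(y),&\dot y&=-y+\chi(r)\chi(u).\end{aligned}\tag{12}$$

For the star with center $y$, take

$$\begin{aligned}\dot s&=-s-30\chi(-y),&\dot u&=-u-\chi(-y),\\ \dot r&=-r+30\chi(y),&\dot y&=-y+\chi(r)\chi(u)+2000\,[1-\chi(-s)]\,\chi(-y).\end{aligned}\tag{13}$$

In both systems, each right side is nondecreasing in the other participants' estimates. Both use the following data.

| Participant | $D_i$ | $C_i$ | $p_i$ | $E_i$ |
|---|---|---|---|---|
| $u$ | $[-1/2,2]$ | $[0,1]$ | $1$ | $[0.9,1.1]$ |
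| $y$ | $[-2,1/2]$ | $[-1,0]$ | $-1$ | $[-0.6,0]$ |
| $r$ | $[-32,32]$ | $\{0\}$ | $0$ | $[1,31]$ |
| $s$ | $[-32,32]$ | $\{0\}$ | $0$ | $[-31,-1]$ |

*(a) Stability.* The function $f(x)+x$ is bounded and vanishes near the origin. Since $\dot u\le-u$ and $\dot y\ge-y$, every solution eventually has $\chi(u)=\chi(-y)=0$. From then on $u$ and $y$ decay to zero, and consequently so do $r$ and $s$.

*(b) Condition L.* In (12), the solution from $x\in C$ is $e^{-\tau}x$.

In (13), start in $C$ and let $y$ solve $\dot y=-y+2000\chi(-y)$. Then $y$ stays in $[-1,0]$, and $\int_0^\infty\chi(-y)\le1/2000$. The other three equations give $r=0$, $-30/2000\le s\le0$ and $-1/2000\le u\le1$. Thus $\chi(r)=\chi(-s)=0$, so these functions do solve (13). They remain in $D^\circ$.

*(c) The trap.* On a path from $E$, we have $|r|,|s|<31$ for $\tau>0$, so these coordinates never jump. Also $r\ge e^{-\tau}$ and $-s\ge e^{-\tau}$. Up to time $2\log3.2$, both therefore exceed $1/11$, and both systems reduce to

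$$\dot u=-u-\chi(-y),\qquad\dot y=-y+\chi(u).\tag{14}$$

Write $y(0)=-\alpha$, where $0\le\alpha\le0.6$. As long as $u\ge1/20$ and there is no jump,

$$y(\tau)=1-(1+\alpha)e^{-\tau}.$$

This reaches $0$ at time $\log(1+\alpha)$, and reaches $1/2$ at time $\tau^*=\log(2+2\alpha)\in[\log2,\log3.2]$. Since $\chi(-y)$ vanishes once $y\ge0$,

$$u(0)-\alpha\le e^\tau u(\tau)\le u(0).$$

Thus $u\ge0.3/3.2>1/20$ up to time $\tau^*$, and the calculation is valid until then. At $\tau^*$, the coordinate $y$ meets its bound with positive speed and must jump. This leaves $y=-1$ and $0<u\le0.55$.

System (14), its bounds and its targets are unchanged by the substitution $(u,y)\mapsto(-y,-u)$. A second stage, of duration between $\log2$ and $\log3.2$, therefore ends with $u=1$ and $-0.55\le y<0$.

In the first stage, $y\ge1/20$ for a time $\log1.9>1/2$. In the second, $u\le-1/20$ for the same length of time, and $y\le-1/20$ throughout. Hence, in either system, $r$ and $-s$ are at least $30\cdot\frac12\cdot\frac1{11}>1$ at the end of the second stage. The path is then in $E^\circ$. ■

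### Completion of the Nonconvergence Theorem's Proof

A counterexample for a subset of the participants extends to all of them. Give each remaining participant $f_i=-x_i$, $D_i=[-2,2]$, $C_i=\{0\}$ and $E_i=[-1,1]$. Reversing the signs of coordinates also turns counterexamples into counterexamples.

Suppose that there is a cycle of the kind described in (b). Replace its labels $*$ by signs, choosing them so that the two signs differ if the cycle has length two. Reversing suitable coordinates makes all of its links positive, with at most one exception. Lemma 8 then proves (b).

Suppose instead that there is no such cycle. Every link within a group lies on a cycle, so it is matched by a reverse link with the same label, $+$ or $-$. Each group is then a tree, since an undirected cycle would yield a directed one of the same length.

Trees with at most three members are chains. If Condition T fails, some tree therefore has at least four members, and it contains a chain of four or a star with three ends. Reversing coordinates makes the links of this subtree positive. Lemma 9 completes the proof of (a). ■

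**Remark 2:** The linear counterexamples persist under small changes in the matrix. Stability and the inclusion of solutions in $D^\circ$ are preserved, and a $\delta/2$-path of a nearby system is a $\delta$-path of the original one. In part (b), we may therefore make $A_{ij}$ nonzero on every link of the pattern.

**Remark 3:** Noise is needed only to reach the trap. Replace $f$ by $\varepsilon f$, which affects neither the pattern nor Condition L, and let $\omega\equiv0$. With the clock $\varepsilon\tau_t$, a sequence starting in $E$ is a $2F\varepsilon$-path for $f$ from the outset. For small $\varepsilon$, the deterministic algorithm thus fails to converge to $0$ from every $x(0)\in E$.

### Proof of the Duopoly Theorem

The case $A_{12}A_{21}\ge0$ is covered by the Convergence Theorem. In the other case, relabel and reverse coordinates so that $A_{11}\le A_{22}<0$ and $A_{12}>0>A_{21}$. Put

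$$\mu=\tfrac12(A_{11}+A_{22}),\qquad\kappa=\tfrac12(A_{22}-A_{11}),\qquad\Delta=\kappa^2+A_{12}A_{21}.$$

Let $S''=\Delta S$, with $S(0)=0$ and $S'(0)=1$. Since $(A-\mu I)^2=\Delta I$, the solution from $(-\alpha,z)$ has first coordinate $\alpha Y+zH$, where

$$Y=e^{\mu\tau}(\kappa S-S'),\qquad H=A_{12}e^{\mu\tau}S.$$

We claim that $Y$ attains a positive maximum $m$ at a time $\tau^*$ such that $H>0$ on $(0,\tau^*]$.

If $\Delta\ge0$, then $S>0$ for $\tau>0$, and $S'/S\to\sqrt\Delta<\kappa$. Thus $Y$ is eventually positive and tends to zero, which proves the claim.

If $\Delta<0$, let $P=\pi/\sqrt{-\Delta}$. Then $S>0$ on $(0,P)$, and $Y(\tau+P)=-e^{\mu P}Y(\tau)$. Since $Y'(0)=-A_{11}>0$, the first critical point $\tau^*$ of $Y$ is a local maximum in $(0,P)$, and $Y(\tau^*)>Y(P)>0$. Later critical values are smaller in absolute value, so the claim holds here as well.

Let $z_0=|A_{11}|m/A_{12}$. Choose $\eta\in(0,1)$ and $b$ so that

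$$m<b<(1-\eta)m+H(\tau^*)z_0/2.\tag{15}$$

Choose $R>\max\{b,\,2\sup|Y|\}$ and $Z>\max\{z_0,\,|A_{21}|R/|A_{22}|\}$. Set

$$D=[-R,b]\times[-2Z,2Z],\qquad C=[-1,0]\times\{0\},\qquad p=(-1,0),$$

$$E=[-1-\eta,-1+\eta]\times[z_0/2,Z].$$

While $|x_1|\le R$, the second coordinate moves strictly inward at $\pm Z$. Solutions from $C$ therefore satisfy $-R<x_1\le m$ and $|x_2|<Z$, and Condition L holds.

A path from $E$ has $|x_2|<Z$ for $\tau>0$. Until its first jump or time $\tau^*$, whichever comes first, it also has $x_1\ge-2\sup|Y|>-R$. By (15), it cannot continue to $\tau^*$ without a jump. Its first jump is thus a jump of $x_1$ from $b$ to $-1$, at a time that is at most $\tau^*$ and is bounded away from zero. By (3), at that time $x_2\ge|A_{11}|b/A_{12}>z_0$. The path is then in $E^\circ$, so $E$ is a trap. ■

## 5. Concluding Remarks

Condition L controls solutions that start in $C$. A centralized replacement always returns the estimates to $C$, whereas a decentralized one leaves a record of earlier events in the other participants' estimates. In a sign-symmetric chain of at most three, that record cannot keep the replacements going. For every pattern that violates Condition T, there is an algorithm in which it does.

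The change in Condition L that Moreno and Walker anticipated is therefore unnecessary for patterns satisfying Condition T, and unavoidable for all others if nonlinear algorithms are to be covered. The linear examples also rule out two natural changes. It is not enough to require weak interactions, or a fixed margin of safety around $C$, or both. In each of those examples, Moreno and Walker's theorem shows that the centralized algorithm, with the same sets and the same target, converges almost surely.

Two questions are not settled here. If only linear algorithms are admitted, our results decide every pattern except those whose groups are all sign-symmetric trees, with at least one having four or more members. Lemma 9 uses nonlinearity, and some of these patterns may have no linear counterexample. We have also not treated participants who replace several estimates together, as they do in least squares learning with several regressors.
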